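# The Exact Bias–Variance Frontier of Property Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-optimal estimators of distribution properties beat the empirical estimator by lowering its bias, and their known variance bounds are larger by a factor $n^{\lambda}$. We show that no estimator avoids this price, and we determine it exactly: inflating the variance by a factor $v$ is worth polynomial approximation of degree $\sqrt{n\log v}$, and no more. For $n$ samples over $k$ symbols, this gives: 1) the least bias at each variance level for every additive Lipschitz property, symmetric or not; 2) its worst-case value $(\frac{\pi}{2}+o(1))\sqrt{k/(n\log v)}$ at variance $v/n$, and exact constants for distance to uniformity, entropy, and power sums; 3) a proof that optimal bias and optimal variance are incompatible; 4) the exact min-max risk of the Lipschitz class. The lower bounds use a form of moment matching that remains effective when the two priors are easy to distinguish.

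## 1 Introduction

Write $\Delta_k$ for the set of distributions on $[k]=\{1,\dots,k\}$. An *additive property* has the form $f(\vec p)=\sum_i f_i(p_i)$, and it is *1-Lipschitz* if every $f_i$ is. An estimator $\hat f$, possibly randomized, approximates $f(\vec p)$ from $n$ i.i.d. samples $X^n\sim\vec p$. Its *bias* and *variance* always refer to the worst case,
$$\max_{\vec p\in\Delta_k}|\mathbb E\hat f(X^n)-f(\vec p)|\qquad\text{and}\qquad\max_{\vec p\in\Delta_k}\mathrm{Var}(\hat f(X^n)).$$

For a 1-Lipschitz property, the empirical estimator has bias at most $\sqrt{k/n}$ and variance $O(1/n)$. Hao and Orlitsky [7] reduced the bias to the optimal order $\sqrt{k/(n\log n)}$, with variance $O(n^{-0.99})$. They proved similar guarantees for entropy and other properties. Their lower bound on the variance is $\Omega(1/n)$, which leaves open whether one estimator can be optimal in both respects. We answer this by finding the whole trade-off curve.

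### 1.1 Problem formulation and prior results

**The frontier.** Let $\mathrm{Bias}_n(f,V)$ be the infimum of the bias over all $n$-sample estimators of $f$ with variance at most $V$.

**Min-max MSE.** The order of the min-max mean squared error (MSE) is known for the standard properties. It is $k^2/(n\log k)^2+(\log^2k)/n$ for entropy [9, 18] and $k/(n\log k)$ for distance to uniformity [8, 16]. These results constrain only the sum of squared bias and variance. They say nothing about variances far below the squared bias.

**The factor $n^\lambda$.** The exponent $-0.99$ in [7] can be replaced by $-1+\lambda$ for any fixed $\lambda>0$, at the cost of a larger constant in the bias. The same loss appears in the analyses of profile maximum likelihood [1, 6] and of private estimation [2]. We know of no earlier result showing that it is necessary for unrestricted estimators.

### 1.2 Existing methods

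**Moment matching.** The standard lower bounds [3, 9, 10, 18] use two priors with enough common moments that the samples cannot distinguish them. Such bounds hold whatever the variance, so they cannot detect a trade-off.

**Linear estimators.** Paninski [12] balanced bias against variance among estimators of the form $\sum_i g(N_i)$, where $N_i$ is the count of symbol $i$. Valiant and Valiant [16] and Polyanskiy and Wu [13] related such programs to lower bounds by duality, and [13] evaluated them by complex analysis. For general estimators, these bounds concern total error.

**Change of expectation.** Low [11] and Derumigny and Schmidt-Hieber [4] proved trade-offs in Gaussian and other models. Their principle is that a small variance limits how fast an estimator's mean can move along a path of distributions. Applied directly to a path of priors, this bounds the variance under a mixture. That variance also includes the spread of the estimator's mean across the prior.

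## 2 New methodology

We combine moment matching and the path argument with Hájek's projection [5].

**High-level idea.** Under Poisson sampling the counts are independent. An estimator's variance is therefore at least the sum of the variances of its $k$ single-symbol projections, and a typical symbol receives a budget of $V/k$.

We move between two moment-matched product priors. At every point of the path, each symbol is drawn with small probability from a third, *probing* prior. The estimator cannot tell which symbols these are, so its projections must have small variance under the probing prior too. Analytic continuation then makes the mean of each projection nearly a low-degree polynomial, which the moment-matched priors cannot move.

The matching upper bounds use the unbiased estimator of one global polynomial per symbol.

## 3 Implications and new results

The results below follow from the unified bounds in Section 5.

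**Asymptotic regime.** Logarithms are natural. Throughout, $k\to\infty$ and
$$\log n\asymp\log k,\qquad v\to\infty,\qquad \log v=O(\log k),\qquad d:=\sqrt{n\log v}\gg\sqrt k. \tag{1}$$
The first condition is also assumed in [7]. The last says that the bias for Lipschitz properties tends to zero. The factor $v$ may grow arbitrarily slowly.

We fix $\gamma\in(0,1/10)$. Constants may depend on $\gamma$, and all statements are for large $k$. We write $P_D$ for the real polynomials of degree at most $D$, and $\|\cdot\|$ for the supremum norm.

### Implication 1: The frontier of every Lipschitz property

Define the *additive min-max deviation*
$$\mathcal E_f(D):=\min\Big\{\beta+\sum_i\alpha_i:\ \alpha_i,\beta\ge0,\ q_i\in P_D,\ |f_i(x)-q_i(x)|\le\alpha_i+\beta x\ \text{ on }[0,1]\Big\}.$$
It bounds the error of $\sum_i q_i(p_i)$ over $\Delta_k$.

**Theorem 1.** *Uniformly over 1-Lipschitz properties $f$,*
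$$\mathrm{Bias}_n(f,v/n)\le\mathcal E_f((1-\gamma)d)+o(\sqrt k/d).$$
*If also $d\ll k$, then*
$$\mathrm{Bias}_n(f,v/n)\ge\mathcal E_f((1+\gamma)d)-o(\sqrt k/d).$$

### Implication 2: Exact constants

For $\phi:\mathbb R\to\mathbb R$, let $A(\phi)$ be the uniform distance on $\mathbb R$ from $\phi$ to the entire functions of exponential type at most 1. The values used below are classical, finite, and positive [14]. In particular, $A(|s|)=0.2801\ldots$ is Bernstein's constant.

**Theorem 2.** *In each row of Table 1, $\mathrm{Bias}_n(f,V)$ equals $1+o(1)$ times the last entry. In the last two rows, the upper bound assumes that $V$ is at least twice the variance of the empirical estimator.*

**Table 1: The bias–variance frontier**

| Property | $f_i(x)$ | Variance $V$ | Least bias |
|---|---|---|---|
| Supremum over 1-Lipschitz $f$ | any | $v/n$ | $\frac\pi2\sqrt{\frac{k}{n\log v}}$ |
| Distance to uniformity | $\lvert x-1/k\rvert$ | $v/n$ | $A(\lvert s\rvert)\sqrt{\frac k{n\log v}}$ |
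| Shannon entropy | $-x\log x$ | $vk/n^2$ | $A(s^2\log s^2)\,\frac{k}{4n\log v}$ |
| Power sum, fixed $a\in(0,1)$ | $x^a$ | $vk/n^{2a}$ | $A(\lvert s\rvert^{2a})\,\frac{k}{(4n\log v)^a}$ |

*Remarks on Table 1.* The condition $d\ll k$ is not needed here. The supremum in the first row is approached by the $\ell_1$ distance to a grid. For entropy, the empirical estimator has variance $O((\log^2k)/n)$ by bounded differences.

### Implication 3: Optimal bias excludes optimal variance

Let $n\gg k/\log k$, and take $v=n^\lambda$ in Theorem 2. For fixed $K$, every estimator of distance to uniformity with bias at most $K\sqrt{k/(n\log n)}$ has variance at least
$$n^{-1+A(|s|)^2/K^2-o(1)},$$
and this exponent is attained. Thus the variance $n^{-0.99}$ in [7, Theorem 1] cannot be improved to $n^{-1+o(1)}$. At variance $n^{-0.99}$, the best constant in that theorem's worst-case bias bound is exactly $5\pi$.

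Next let $v$ grow slowly. For $n\ge k$, no estimator of distance to uniformity has variance $O(1/n)$ and bias $o(\sqrt{k/n})$. At parametric variance, the empirical estimator is already rate-optimal.

For entropy, the two terms of the min-max MSE are often read as squared bias and variance. No estimator attains them separately. If $n\asymp k$ and the variance is $C(\log^2k)/n$ for a large constant $C$, the least bias is
$$\Theta\Big(\frac{k}{n\log\log k}\Big).$$

### Implication 4: The min-max MSE of the Lipschitz class

For $n\gg k/\log k$, the supremum of the min-max MSE over 1-Lipschitz properties is
$$\Big(\frac{\pi^2}4+o(1)\Big)\frac k{n\log k}.$$
For the upper bound, take $v=k/\log^2k$. For the lower bound, take $v=k$, since an estimator with MSE at most $k/n$ has variance at most $k/n$.

**Outline.** Section 4 treats a single probability, Section 5 treats additive properties, and Section 6 concludes. The proofs are in the appendices.

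## 4 Estimating functions of a single probability

Every $q\in P_n$ has a unique unbiased estimator $U_nq$ based on a binomial count, defined by
$$q(x)=\sum_{j=0}^n U_nq(j)\binom njx^j(1-x)^{n-j}.$$
For the converse we use Poisson counts. Put $n':=(1+\gamma)n$. For a bounded $g:\mathbb N\to\mathbb R$, let $\mathbb E_xg$ and $\mathrm{Var}_xg$ be the mean and variance of $g(N)$ when $N\sim\mathrm{Poi}(n'x)$.

**Probing prior.** Let $\mu$ be a probability measure on $[0,1]$. Draw $x=\sin^2\theta\sim\mu$ with $\theta\in[0,\pi/2]$. Independently, draw $s\in\mathbb R$ with density $\frac52(1+|s|)^{-6}$. The probing prior $\rho_\mu$ is the law of
$$x':=\sin^2(\theta+s/d)+\sinh^2y,\qquad\text{where } y:=\frac{\log v}{2d}. \tag{2}$$

A signed measure $\sigma$ *annihilates* $P_D$ if $\int q\,d\sigma=0$ for all $q\in P_D$.

**Theorem 3.**

*(a) If $q\in P_{(1-\gamma)d}$, then $\|U_nq\|$ and $\|U_{n-1}q\|$ are at most $Cv^{(1-\gamma)/2}\|q\|$, where $\|q\|$ is taken over $[0,1]$.*

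*(b) If $\sigma$ annihilates $P_{(1+\gamma)d}$ and $|\sigma|\le\mu$, then every bounded $g$ satisfies*
$$\Big|\int\mathbb E_xg\ d\sigma(x)\Big|\le v^{-1/2-\gamma/5}\Big(\int\mathrm{Var}_xg\ d\rho_\mu(x)\Big)^{1/2}.$$

Thus a variance of $v$ suffices for all bounded polynomials of degree slightly below $d$, and buys almost nothing at degrees slightly above $d$.

Vinayak et al. [17] proved a bound of the form $\mathrm{poly}(n)\,e^{D^2/n}$ on $\|U_nq\|$ for Chebyshev polynomials of degree $D$. Part (a) halves the exponent and removes the prefactor. We need both improvements.

## 5 Unified bounds for additive properties

Suppose the $f_i:[0,2]\to[-2,2]$ are continuous. Call $f$ *$L$-stable* if, for every nonzero $\vec x\in[0,2]^k$ with $S=\sum_ix_i$,
$$|f(\vec x)-f(\vec x/S)|\le L\big(|S-1|+|S-1|^2\big).$$
All our properties are stable:

- A 1-Lipschitz property, extended to $[0,2]$ and shifted so that $f_i(0)=0$, has $L=1$.
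- Entropy has $L=1+\log k$, because $f(\vec x)=Sf(\vec x/S)-S\log S$.
- The power sum has $L=k^{1-a}$, because $f(\vec x)=S^af(\vec x/S)$.

**Theorem 4 (lower bound).** *Let $f$ be $L$-stable. For $i<k$, let $\mu_i$ be a probability measure on $[0,1]$ with mean $\bar\mu_i$, and let $\sigma_i$ annihilate $P_{(1+\gamma)d}$ with $|\sigma_i|\le\mu_i$. Assume*
$$\sum_{i<k}\bar\mu_i\le1-\gamma\qquad\text{and}\qquad\sum_{i<k}\int x^2d\mu_i\le k^{-1/4}.$$
*Put $\Sigma^2:=\sum_{i<k}(\mathrm{Var}(\mu_i)+\bar\mu_i/d^2+d^{-4})$. Then for every $V$,*
$$\mathrm{Bias}_n(f,V)\ge\big(1-(\log v)^{-4}\big)\sum_{i<k}\int f_i\,d\sigma_i-v^{-1/2-\gamma/6}\sqrt{kV}-CL\Sigma-e^{-k^{1/5}}.$$

For the upper bound, let $\mathsf B_ng(x):=\mathbb E\,g(\mathrm{Bin}(n,x)/n)$, and let $\hat f^{\rm e}:=\sum_if_i(N_i/n)$ be the empirical estimator.

**Theorem 5 (upper bound).** *Let $q_1,\dots,q_k\in P_{(1-\gamma)d}$. The estimator $\hat q:=\sum_iU_nq_i(N_i)$ has mean $\sum_iq_i(p_i)$, and for every $\vec p$:*

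*(a)* $\mathrm{Var}(\hat q)\le Cv^{1-\gamma}\max_i\|q_i'\|^2/n$;

*(b)* $\mathrm{Var}(\hat q)\le Cv^{1-\gamma}\sum_i\|q_i\|^2$;

*(c)* $\mathrm{Var}(\hat q-\hat f^{\rm e})\le Cv^{1-\gamma}\sum_i\big(\|f_i-q_i\|+\|f_i-\mathsf B_nf_i\|\big)^2$.

*All norms here are over $[0,1]$.*

## 6 Conclusion and future directions

The polynomial loss in the variance of sample-optimal estimators is inherent. It is governed by a single quantity, the degree $\sqrt{n\log v}$.

Three questions remain. We have not determined the frontier when $d\asymp\sqrt k$, where the bias is a constant. We do not know whether Theorem 1 needs the condition $d\ll k$. Finally, we make no claim about running time, and it would be useful to reach the exact frontier in the near-linear time of [7].

## A Outline for appendices

Appendix B collects approximation tools and proves Theorem 3. Appendix C proves Theorems 4 and 5, and then derives Theorems 1 and 2.

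## B Proof of Theorem 3

### B.1 Ancillary results

"Type 1" means entire of exponential type at most 1. The *spectrum* of a function is the support of its Fourier transform. Besides the Efron–Stein, Markov, and Jackson inequalities, we use four classical facts.

- **(F1)** (Bernstein.) If $q\in P_D$ and $|z|+|1-z|=\cosh u$ with $u\ge0$, then $|q(z)|\le e^{Du}\max_{[0,1]}|q|$.
- **(F2)** (Bernstein.) Suppose a function is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-minor axis $\sinh w$. Then on $[-1,1]$ it is within $2Me^{-Nw}/(e^w-1)$ of a polynomial of degree $N$.
- **(F3)** (Paley–Wiener–Schwartz.) A function of polynomial growth on $\mathbb R$ has spectrum in $[-1,1]$ if and only if it agrees a.e. with a type-1 function $G$. In that case $|G(z)|\le C(1+|z|)^Ce^{|\mathrm{Im}\,z|}$.
- **(F4)** (See [15].) Some odd real type-1 function $G$ has $\int_{\mathbb R}|\mathrm{sgn}-G|=\pi$.

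The first lemma is a version of the Favard–Nikolskii theorem (see [14]) that also controls the derivative.

**Lemma 1.** *For every 1-Lipschitz $g$ on $[0,1]$ and every $D\ge1$, there is $\tilde g\in P_D$ with*
$$|g(x)-\tilde g(x)|\le\Big(\frac\pi2+\gamma\Big)\frac{\sqrt x}D+\frac C{D^2}\qquad\text{and}\qquad\|\tilde g'\|\le C.$$

*Proof.* Call $J$ a *kernel* if it is an even real Schwartz function with integral 1 and spectrum in $[-1,1]$. Put $R_J(s):=\mathbb 1_{s>0}-\int_{-\infty}^sJ$, which decays rapidly.

Fix a kernel $J_0$ and take $G$ from (F4). The function $\frac12(\mathrm{sgn}-G)-R_{J_0}$ is odd, integrable, and of type 1. Dilate it slightly, then multiply it by a slowly varying even Schwartz function of small spectrum. This gives an odd Schwartz function $E$ with spectrum in $[-1,1]$ that is within $\gamma$ of it in $L^1$. Then $J:=J_0-E'$ is a kernel, and $R_J=R_{J_0}+E$ has $L^1$ norm at most $\pi/2+\gamma$.

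Write $x=\sin^2(\theta/2)$ and $F(\theta):=g(x)$, so that $|F'(\theta)|\le|\sin\theta|/2\le\sqrt x$. The function $Q(\theta):=\int F(\theta-s/D)J(s)\,ds$ is an even trigonometric polynomial of degree at most $D$. Hence $Q(\theta)=\tilde g(x)$ for some $\tilde g\in P_D$. Integration by parts gives
$$F(\theta)-Q(\theta)=\frac1D\int F'(\theta-s/D)R_J(s)\,ds.$$
The error bound follows from $|F'(\theta-s/D)|\le\sqrt x+|s|/D$.

Similarly, $|Q'|\le C(|\sin\theta|+1/D)$ and $|Q''|\le C(D|\sin\theta|+1)$. Also $Q'(0)=Q'(\pi)=0$. Use the second bound within $1/D$ of $\{0,\pi\}$ and the first elsewhere. This gives $|Q'|\le C|\sin\theta|$, so $\tilde g'=2Q'/\sin\theta$ is bounded. ∎

**Lemma 2.** *Let $\phi$ be continuous and of polynomial growth, and let $0\le A'<A(\phi)$. There is a real Schwartz function $h$ with $\int|h|=1$ and $\int\phi h>A'$ whose Fourier transform vanishes on $[-1,1]$.*

*Proof.* Otherwise $h\mapsto\int\phi h$ has norm at most $A'$ on this subspace of $L^1$. By Hahn–Banach, it is represented by some $e$ with $|e|\le A'$. Then $\phi-e$ has spectrum in $[-1,1]$, and (F3) gives $A(\phi)\le A'$. ∎

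### B.2 Bounding the unbiased estimator

We prove part (a) for $n$; the argument for $n-1$ is the same. The cases $j=0,n$ are immediate.

For $0<j<n$, put $x=j/n$, $w=1-x+xe^{it}$, and $z=xe^{it}/w$. Expanding $w^nq(z)$ in powers of $e^{it}$ gives
$$U_nq(j)\,\Pr(\mathrm{Bin}(n,x)=j)=\frac1{2\pi}\int_{-\pi}^\pi w^nq(z)e^{-ijt}\,dt.$$
Define $u\ge0$ by $\cosh u=|z|+|1-z|=1/|w|$. By (F1),
$$|w^nq(z)|\le\|q\|\,|w|^{\gamma n}\exp\big((1-\gamma)(du-n\log\cosh u)\big).$$
For small $\alpha$, we have $\sup_u(\alpha u-\log\cosh u)=\alpha^2/2+O(\alpha^4)$. With $\alpha=d/n$, the exponential is therefore at most $(1+o(1))v^{(1-\gamma)/2}$.

Next, $|w|^2=1-4x(1-x)\sin^2(t/2)$, so $\int|w|^{\gamma n}dt\le C/\sqrt{nx(1-x)}$. Stirling's formula gives $\Pr(\mathrm{Bin}(n,x)=j)\ge c/\sqrt{nx(1-x)}$. Dividing proves (a). ∎

### B.3 From small variance to low degree

**A derivative bound.** Let $G(z):=\sum_jg(j)e^{-z^2}z^{2j}/j!$, an even entire function. For $z\ne0$, put $b=\mathrm{Im}\,z$ and let $N\sim\mathrm{Poi}(|z|^2)$. Termwise differentiation gives
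$$G'(z)=\mathbb E\Big[g(N)\,e^{|z|^2-z^2}\Big(\frac z{|z|}\Big)^{2N}\,\frac{2(N-z^2)}z\Big].$$
Subtracting a constant from $g$ does not change $G'$. Moreover, $|e^{|z|^2-z^2}|=e^{2b^2}$ and $\mathbb E|N-z^2|^2=|z|^2(1+4b^2)$. By Cauchy–Schwarz,
$$|G'(z)|\le2e^{2b^2}\sqrt{1+4b^2}\,\sqrt{\mathrm{Var}(g(N))}.$$

Put $\Phi(\theta):=G(\sqrt{n'}\sin\theta)$, so that $\Phi(\theta)=\mathbb E_xg$ for $x=\sin^2\theta$. At $z=\sqrt{n'}\sin(\theta+s/d-iy)$ we have $|z|^2=n'x'$, with $x'$ as in (2). We also have
$$2b^2\le2n'\sinh^2y=\tfrac{1+\gamma}2\log v+o(1).$$
Since $\sqrt{n'(1+4b^2)}\le Cd$, it follows that
$$|\Phi'(\theta+s/d-iy)|\le Cd\,v^{(1+\gamma)/2}\sqrt{\mathrm{Var}_{x'}g}. \tag{3}$$

**Removing the low frequencies.** The function $\Phi$ is entire, even, and $\pi$-periodic. Hence $\Phi=\sum_{\ell\in2\mathbb Z}c_\ell e^{i\ell\theta}$ with real $c_\ell=c_{-\ell}$.

Fix a smooth real $\psi$ that equals 0 on $(-\infty,2+3\gamma/2]$ and 1 on $[2+2\gamma,\infty)$. Set $\Psi(\theta):=\sum_\ell\psi(\ell/d)c_\ell e^{i\ell\theta}$. Then $\Phi-2\,\mathrm{Re}\,\Psi$ is a polynomial in $x$ of degree at most $(1+\gamma)d$, and so
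$$\Big|\int\mathbb E_xg\,d\sigma\Big|\le2\int|\Psi|\,d\mu. \tag{4}$$

**Bounding the high frequencies.** Let $Y:=yd=\frac12\log v$. Define a Schwartz function $H$ by
$$\int H(s)e^{i\xi s}ds=\frac{\psi(\xi)e^{-Y\xi}}{i\xi}.$$
Comparing Fourier coefficients shows that
$$\Psi(\theta)=\frac1d\int H(s)\,\Phi'(\theta+s/d-iy)\,ds.$$
Fourier inversion and six integrations by parts give
$$|H(s)|\le CY^6v^{-1-3\gamma/4}(1+|s|)^{-6}.$$
With (3), this bounds the right side of (4) by
$$CY^6v^{-1/2-\gamma/4}\int\sqrt{\mathrm{Var}_xg}\ d\rho_\mu(x).$$
Part (b) follows from Jensen's inequality and $v\to\infty$. ∎

## C Proofs of other theorems

### C.1 Proof of Theorem 4

Let $\hat f$ have bias $B$ and variance at most $V$. Averaging over its internal randomness preserves its mean and cannot increase its variance. We may therefore take it to be deterministic, and hence bounded. We may also assume $B\le2k$, since otherwise the claim is trivial. Then $|\mathbb E\hat f|\le4k$ under every distribution.

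**The path of priors.** Put $\tau:=(\log v)^{-4}$. For $t\in[-1,1]$, draw $x_1,\dots,x_{k-1}$ independently, with
$$x_i\sim\pi_{i,t}:=(1-\tau)(\mu_i+t\sigma_i)+\tau\rho_{\mu_i}.$$
Write $\mathbf E_t$ for expectation under this prior. The means $\mathbf E_tx_i$ do not depend on $t$.

In the coupling (2),
$$|x'-x|\le2\sqrt x\,|s|/d+s^2/d^2+(\log v)^2/d^2,$$
and $s$ has a finite fourth moment. Together with $\mu_i+t\sigma_i\le2\mu_i$ and $d\gg\sqrt k$, this yields
$$\sum_{i<k}\mathbf E_tx_i\le1-\gamma+o(1),\qquad\sum_{i<k}\mathrm{Var}(\pi_{i,t})\le C\Sigma^2,\qquad\sum_{i<k}\mathbf E_tx_i^2\le Ck^{-1/4}.$$

Set $x_k:=1-\sum_{i<k}\mathbf E_tx_i>0$ and $S:=\sum_{i\le k}x_i$. Then $\mathbf E_tS=1$. Since $\Sigma=o(1)$, stability gives
$$\mathbf E_t|f(\vec x)-f(\vec x/S)|\le CL\Sigma. \tag{5}$$

**Poisson sampling.** Given $\vec x$, draw independent counts $N_i\sim\mathrm{Poi}(n'x_i)$. If $\sum_iN_i\ge n$, order these symbols uniformly at random and let $T$ be $\hat f$ applied to the first $n$. Otherwise let $T=0$. In the first case, the $n$ symbols are i.i.d. from $\vec x/S$.

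Let $\delta(\vec x)$ be the probability of the second case. The conditional mean $M(\vec x)$ and variance $W(\vec x)$ of $T$ satisfy
$$|M(\vec x)-f(\vec x/S)|\le B+4k\,\delta(\vec x),\qquad W(\vec x)\le V+16k^2\delta(\vec x). \tag{6}$$

Since the $x_i$ are independent and nonnegative, the standard lower-tail bound gives
$$\Pr(S\le1-u)\le\exp\Big(-\frac{u^2}{2\sum_{i<k}\mathbf E_tx_i^2}\Big).$$
If $S\ge1-\gamma/4$, then $n'S\ge(1+\gamma/2)n$. The Poisson Chernoff bound therefore gives
$$\mathbf E_t\delta\le e^{-ck^{1/4}}+e^{-cn}\le 2e^{-ck^{1/4}}.$$

**The mean must move.** By (5) and (6),
$$\mathbf E_1M-\mathbf E_{-1}M\ge2(1-\tau)\sum_{i<k}\int f_i\,d\sigma_i-2B-CL\Sigma-16ke^{-ck^{1/4}}. \tag{7}$$

**The mean moves slowly.** Let $g_i(j)$ be the expectation of $T$ when $N_i$ is set to $j$. This bounded function depends on $\vec x$ only through the other coordinates $\vec x_{-i}$, and $M(\vec x)=\mathbb E_{x_i}g_i$.

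Put $W_i(\vec x):=\mathrm{Var}_{x_i}g_i$. Given $\vec x$, the variables $g_i(N_i)-M$ are the projections of $T-M$ onto mutually orthogonal subspaces. Hence
$$\sum_{i<k}W_i(\vec x)\le W(\vec x).$$

Differentiating the product prior gives
$$\frac d{dt}\mathbf E_tM=(1-\tau)\sum_{i<k}\mathbf E_t\int\mathbb E_xg_i\ d\sigma_i(x).$$
Apply Theorem 3(b) for each fixed $\vec x_{-i}$, and then Jensen's inequality. Since $\rho_{\mu_i}\le\pi_{i,t}/\tau$, we obtain
$$\Big|\frac d{dt}\mathbf E_tM\Big|\le v^{-1/2-\gamma/5}\sum_{i<k}\sqrt{\mathbf E_tW_i/\tau}\le v^{-1/2-\gamma/6}\sqrt{k\,\mathbf E_tW}.$$
Bound $W$ by (6), integrate over $t\in[-1,1]$, and compare with (7). The terms arising from $\delta$ total at most $e^{-k^{1/5}}$. ∎

### C.2 Proof of Theorem 5

**Part (a).** We have $U_nq(j+1)-U_nq(j)=U_{n-1}q'(j)/n$. By Theorem 3(a), replacing one sample moves $\hat q$ by at most $Cv^{(1-\gamma)/2}\max_i\|q_i'\|/n$. The Efron–Stein inequality gives (a).

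**Part (b).** By Theorem 3(a), it suffices to show that multinomial counts satisfy
$$\mathrm{Var}\Big(\sum_ig_i(N_i)\Big)\le6\sum_i\mathrm{Var}(g_i(N_i)) \tag{8}$$
for all functions $g_i$. Ignore symbols with $p_i\in\{0,1\}$, and put
$$Z_{it}:=\frac{\mathbb 1_{X_t=i}-p_i}{\sqrt{p_i(1-p_i)}},\qquad r_i:=\sqrt{\frac{p_i}{1-p_i}}.$$
For $i\ne j$, we have $\mathbb EZ_{it}Z_{jt}=-r_ir_j\in[-1,0]$.

Expand $g_i(N_i)$ in the orthonormal products $\prod_{t\in I}Z_{it}$, $I\subseteq[n]$, with coefficients $\hat g_i(I)$. Then
$$\mathrm{Cov}(g_i(N_i),g_j(N_j))=\sum_{I\ne\emptyset}\hat g_i(I)\hat g_j(I)(-r_ir_j)^{|I|}.$$
The correlation is thus at most $r_ir_j$ in absolute value.

Over the symbols with $p_i\le1/2$ we have $\sum r_i^2\le2$, so Cauchy–Schwarz gives (8) for them with constant 3. At most one symbol remains, and including it costs a factor of 2.

**Part (c).** The operator $\mathsf B_n$ does not increase degrees or norms, and $U_n\mathsf B_nq(j)=q(j/n)$. Therefore
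$$U_nq_i(j)-f_i(j/n)=(q_i-f_i)(j/n)+U_n(q_i-\mathsf B_nq_i)(j).$$
Also $\|q_i-\mathsf B_nq_i\|\le2\|f_i-q_i\|+\|f_i-\mathsf B_nf_i\|$. Now apply Theorem 3(a) and (8). ∎

### C.3 Proof of Theorem 1

Let $\tilde f_i\in P_{(1-\gamma)d}$ be given by Lemma 1. Since $2\sqrt x\le k^{-1/2}+\sqrt k\,x$, these polynomials show that
$$\mathcal E_f((1-\gamma)d)\le C\sqrt k/d. \tag{9}$$

For an integer $m\le d$, define the Fejér polynomial $\chi_m\in P_m$ by
$$\chi_m(\sin^2\theta):=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2.$$
On $[0,1]$ it satisfies $0\le\chi_m\le1$ and $x\chi_m(x)\le m^{-2}$. Markov's inequality gives $1-\chi_m(x)\le\min\{1,2m^2x\}\le2m\sqrt x$. Hence
$$(1-\chi_m(x))\,|f_i(x)-\tilde f_i(x)|\le Cmx/d. \tag{10}$$

**Upper bound.** Let $(q_i,\alpha_i,\beta)$ attain $\mathcal E_f((1-\gamma)d)$. Put $K:=\log v$ and $m:=\lceil\sqrt{k/K}\rceil$. Call $i$ *bad* if $\alpha_i>K/(d\sqrt k)$. By (9), at most $Ck/K$ symbols are bad.

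Set $e_i:=0$ for bad $i$, and $e_i:=\chi_m(q_i-\tilde f_i)$ otherwise. We use the unbiased estimator of $\sum_i(\tilde f_i+e_i)(p_i)$. These polynomials have degree at most $(1-\gamma/2)d$.

By Lemma 1 and Cauchy–Schwarz, the bad symbols contribute bias at most $C\sqrt{k/K}/d+Ck/d^2$. For each other symbol, (10) gives
$$|f_i-\tilde f_i-e_i|(x)\le\alpha_i+\beta x+Cmx/d.$$
The total bias is thus at most $\mathcal E_f((1-\gamma)d)+o(\sqrt k/d)$.

For a symbol that is not bad,
$$\|e_i\|\le\alpha_i+\frac\beta{m^2}+\frac C{md}+\frac C{d^2}\le\frac{CK}{d\sqrt k}.$$
Apply Theorem 5(a) to the $\tilde f_i$ and Theorem 5(b) to the $e_i$, with $\gamma/2$ in place of $\gamma$. The variance is at most $Cv^{1-\gamma/2}(1/n+K^2/d^2)=o(v/n)$.

**Lower bound.** The quantity $\mathcal E_f(D)$ is the distance from $(f_i)$ to $P_D^k$ in the following norm on $C[0,1]^k$:
$$(e_i)\mapsto\min\Big\{\beta+\sum_i\alpha_i:\ \alpha_i,\beta\ge0,\ |e_i(x)|\le\alpha_i+\beta x\Big\}.$$
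Take $D=(1+2\gamma)d$. By Hahn–Banach and Riesz, there are signed measures $\sigma_i^0$ that annihilate $P_D$, form a functional of norm at most 1, and satisfy $\sum_i\int f_i\,d\sigma_i^0=\mathcal E_f(D)$.

Test this functional first on a single coordinate with $|e_i|\le1$, and then on all coordinates with $|e_i(x)|\le x$. This shows that
$$|\sigma_i^0|([0,1])\le1\qquad\text{and}\qquad\sum_i\int x\,d|\sigma_i^0|\le1.$$

Put $m:=\lceil\sqrt d\rceil$ and $\sigma_i:=(1-\gamma)\chi_m\sigma_i^0$. Complete $|\sigma_i|$ to a probability measure $\mu_i$ by adding an atom at 0. Then $\sigma_i$ annihilates $P_{(1+\gamma)d}$, and
$$\sum_i\bar\mu_i\le1-\gamma,\qquad\sum_i\int x^2d\mu_i\le1/d.$$
Theorem 4 therefore applies, with $\Sigma=O(d^{-1/2})$.

Since $\sigma_i^0$ annihilates $(1-\chi_m)\tilde f_i$, (10) gives
$$\sum_i\Big|\int(1-\chi_m)f_i\,d\sigma_i^0\Big|\le Cm/d=O(d^{-1/2}).$$
Dropping the symbol $i=k$ costs $O(1/d)$, by Lemma 1. When $d\ll k$, we have $d^{-1/2}=o(\sqrt k/d)$. Theorem 4 and (9) now give
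$$\mathrm{Bias}_n(f,v/n)\ge(1-\gamma)\,\mathcal E_f((1+2\gamma)d)-o(\sqrt k/d).$$

This holds for every fixed $\gamma$, however small. The function $\mathcal E_f$ is nonincreasing, and $\mathcal E_f(d)\le C\sqrt k/d$ with an absolute constant. The stated bound follows. ∎

### C.4 Proof of Theorem 2

We prove each bound up to a factor $1+O(\gamma)+o(1)$, and then let $\gamma\to0$. For entropy, read $a=1$ in the exponents.

**Lower bounds.** For the function $\phi$ specified below, take $h$ from Lemma 2 with $\int\phi h>(1-\gamma)A(\phi)$. Put
$$\Omega:=2(1+\gamma)d,\qquad x(s):=\sin^2(\theta_0+s/\Omega).$$
For $i\le(1-2\gamma)k$, let $\sigma_i$ and $\mu_i$ be the images of $h(s)\,ds$ and $|h(s)|\,ds$ under $x(s)$. For the other symbols, let $\sigma_i=0$ and let $\mu_i$ be the point mass at 0.

A polynomial of degree at most $(1+\gamma)d$ in $x(s)$ is a combination of exponentials $e^{i\xi s}$ with $|\xi|\le1$. Hence $\sigma_i$ annihilates $P_{(1+\gamma)d}$.

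In every row, the variance term of Theorem 4 is at most $Cv^{-\gamma/6}\log v$ times the claimed bias. Both this term and $e^{-k^{1/5}}$ are negligible.

*Entropy and power sums.* Take $\theta_0=0$, and let $\phi(s)$ be $-s^2\log s^2$ or $|s|^{2a}$. Since $x(s)\le s^2/\Omega^2$, the hypotheses of Theorem 4 hold with $\Sigma=O(\sqrt k/d^2)$. In both cases $L\Sigma=o(k/d^{2a})$.

By dominated convergence,
$$\Omega^{2a}\int f_i\,d\sigma_i\to\int\phi h.$$
For entropy, this uses $-x\log x=-x\log(\Omega^2x)+x\log\Omega^2$, whose linear term is annihilated. Summing over $i$ gives the last two rows.

*Lipschitz properties.* Take $\sin^2\theta_0=1/k$. Then
$$x(s)=\frac1k+\epsilon s+O\Big(\frac{s^2}{d^2}\Big),\qquad\text{where }\ \epsilon:=\frac{\sin2\theta_0}\Omega=\frac{1+o(1)}{(1+\gamma)d\sqrt k}.$$
The hypotheses of Theorem 4 hold with $\Sigma=O(1/d)$.

For a 1-Lipschitz $\phi$, consider the 1-Lipschitz property $f_i(x):=\epsilon\,\phi((x-1/k)/\epsilon)$. It satisfies $\int f_i\,d\sigma_i=\epsilon\int\phi h+O(d^{-2})$, and $d^{-2}=o(\epsilon)$. Therefore
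$$\mathrm{Bias}_n(f,v/n)\ge(1-O(\gamma)-o(1))\,A(\phi)\sqrt k/d.$$
The choice $\phi(s)=|s|$ gives distance to uniformity.

For the first row, take $\phi(s):=\mathrm{dist}(s,2\pi(1-\gamma)\mathbb Z)$. We claim that $A(\phi)\ge(1-\gamma)\pi/2$. Let $G$ be a bounded type-1 function, and average its translates by the first $N$ multiples of the period. By Montel's theorem, a subsequence of these averages converges to a periodic type-1 function that is no farther from $\phi$ than $G$. Its period is less than $2\pi$, so it is constant. Every constant is at distance at least $(1-\gamma)\pi/2$ from $\phi$, which proves the claim.

**Upper bounds.** Put $D:=(1-\gamma)d$. The first row follows from Lemma 1, Theorem 5(a), and $\sum_i\sqrt{p_i}\le\sqrt k$.

For the other rows, write $x=u^2$ and now put $\Omega:=2(1-2\gamma)d$. Let $G$ be a fixed type-1 function of polynomial growth on $\mathbb R$, and let $|c|\le1$. Apply (F2) and (F3) with $w$ so small that $(1-2\gamma)\sinh w<(1-\gamma)w$. They show that on $[-1,1]$, the function $G(\Omega(u-c))$ is exponentially close in $d$ to a polynomial of degree at most $2D$.

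An approximant to an even function of $u$ can be symmetrized without increasing its error. It then becomes a member of $P_D$ in the variable $x$.

*Entropy and power sums.* Up to a term linear in $x$, we have $f_i(u^2)=\Omega^{-2a}\phi(\Omega u)$. Choosing $G$ nearly optimal for $\phi$ gives $q\in P_D$ with
$$\|f_i-q\|\le(1+\gamma)A(\phi)\,\Omega^{-2a}.$$
This is the required bias.

For the variance, let $\hat x=\mathrm{Bin}(n,x)/n$. For entropy,
$$0\le(f_i-\mathsf B_nf_i)(x)=\mathbb E[\hat x\log(\hat x/x)]\le\mathrm{Var}(\hat x)/x\le1/n.$$
For power sums, the inequality $t^a\ge1+a(t-1)-(t-1)^2$, valid for $t\ge0$, gives
$$0\le(f_i-\mathsf B_nf_i)(x)\le\min\{x^a,x^{a-1}/n\}\le n^{-a}.$$
Theorem 5(c) yields $\mathrm{Var}(\hat q-\hat f^{\rm e})\le Cv^{1-\gamma}k/n^{2a}=o(V)$. Since $\mathrm{Var}(\hat f^{\rm e})\le V/2$, we conclude that $\mathrm{Var}(\hat q)\le V$.

*Distance to uniformity.* We first find a type-1 function $G$ whose error $e(s):=|s|-G(s)$ tends to zero at infinity and satisfies $\|e\|\le A(|s|)+\gamma$.

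Let $G_1$ be nearly optimal for $|s|$. Let $G_0$ be the convolution of $|s|$ with a kernel from Lemma 1, so that its error tends to zero at infinity. With $\omega(s):=(\sin(\eta s)/(\eta s))^2$, consider $\omega G_1+(1-\omega)G_0$. It has exponential type at most $1+2\eta$, and its error tends to zero at infinity. As $\eta\to0$, its maximum error exceeds that of $G_1$ by at most $o(1)$. Rescaling, by the homogeneity of $|s|$, gives $G$.

Now put $c:=k^{-1/2}$ and write
$$|u^2-c^2|=2c|u-c|+2c|u+c|+r(u).$$
The derivative $r'$ is 2-Lipschitz, so Jackson's theorem approximates $r$ within $O(d^{-2})$. Replacing $|u\mp c|$ by $G(\Omega(u\mp c))/\Omega$ costs
$$\frac{2c}\Omega\,\big|e(\Omega(u-c))+e(\Omega(u+c))\big|\le\frac{2c}\Omega\big(A(|s|)+\gamma+o(1)\big),$$
because one of the two arguments has magnitude at least $c\Omega\to\infty$.

Hence $\mathcal E_f(D)\le(1+O(\gamma)+o(1))\,A(|s|)\sqrt k/d$. The upper bound in Theorem 1 completes the proof. ∎

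## References

[1] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.

[2] J. Acharya, G. Kamath, Z. Sun, and H. Zhang. INSPECTRE: Privately estimating the unseen. *ICML*, 2018.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[4] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

[5] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, 1968.

[6] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.

[7] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019. arXiv:1911.03105.

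[8] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

[9] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[11] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 1995.

[12] L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 2003.

[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[15] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.

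[16] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[17] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
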